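# The √d Barrier: KMM-CP with Label-Free, Finite-Precision Kernels under One-Bit Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

KMM-CP corrects conformal prediction for covariate shift using Kernel Mean Matching (KMM), and its coverage bound leaves the kernel free. We ask what the best kernel can achieve. Our test case has $d$ binary features. One unknown feature determines the label and is biased in the target, by a known amount and in an unknown direction. For a shift of constant size, order $\log d$ samples suffice to correct it.

We consider kernels chosen without labels or test covariates, with $n$ calibration and $n$ test points. For every such kernel with $b$-bit values and every weight cap, KMM-CP needs $n\gtrsim\sqrt{d/\log(db)}$. We then construct a data-independent $O(\log n)$-bit kernel whose coverage error, with the cap inactive, is $\tilde O(n^{-1/2}+\sqrt d/n)$. In the worst case over shift sizes, this rate is optimal for KMM-CP up to logarithms. The existing coverage bound cannot certify it: with constants uniform over the $d$ features, that bound needs $n\gtrsim d$. Under a fixed cap, KMM-CP and its selective extension leave the shift asymptotically uncorrected whenever $n\min\{b,n\}=o(d)$. This last result includes exact real arithmetic.

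## 1 Introduction

Weighted conformal prediction is valid under covariate shift when the density ratio is known [Tibshirani et al., 2019]. For an unknown ratio, Laghuvarapu et al. [2026] propose KMM-CP, which takes its weights from Kernel Mean Matching [Huang et al., 2007]. They bound the coverage error in terms of a Maximum Mean Discrepancy (MMD) and an effective sample size (ESS). They recommend the method for high-dimensional data and stabilize it in two ways: by capping the weights and by selecting test points.

Their bound holds for any kernel, so the failure of one kernel says little about the method. Existing lower bounds for calibration under shift do not settle the matter either. They apply to all threshold rules and have order $\sqrt{(1+\chi^2)/n}$, where $\chi^2$ is the divergence of the target from the source [Pournaderi, 2026a, Isaev et al., 2026]. For a bounded ratio they do not depend on the dimension. Pournaderi [2026b] proves a lower bound for calibration on compressed covariates, but a kernel embedding need not discard anything. The analysis of KMM by Yu and Szepesvári [2012] gives upper bounds for a given kernel.

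In this work, we optimize over the kernel. The shift we study is one of the simplest on molecular fingerprints: a single substructure becomes more or less frequent, and the label depends on it. Dimension arguments for kernel methods [Warmuth and Vishwanathan, 2005, Kamath et al., 2020] suggest that about $d$ samples are needed. Those arguments concern linear spans, however, and KMM weights depend nonlinearly on the data. The answer turns out to be about $\sqrt d$.

> **Main Contributions.** Kernels are chosen without labels or test covariates, the two samples have size $n$, and the shift has known, constant size.
>
> 1. We show that KMM-CP needs $n\gtrsim\sqrt{d/\log(db)}$ for every $b$-bit kernel and every cap (Theorem 1). A direct search needs only order $\log d$ samples.
> 2. We construct a kernel for which $n\gg\sqrt d\log d$ suffices when the cap is inactive (Theorem 3). The MMD–ESS bound, with constants uniform over features, needs $n\gtrsim d$ for every kernel (Proposition 2).
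> 3. We prove that correcting the shift costs effective sample size, with or without selection (Theorem 2). Under a fixed cap, coverage is asymptotically that of unweighted conformal prediction when $n\min\{b,n\}=o(d)$.

## 2 Preliminaries

Throughout, $n,m,d\ge2$ and the miscoverage level $\alpha\in(0,1/2)$ is fixed. Constants $c,C>0$ depend only on $\alpha$ unless stated otherwise.

### 2.1 Conformal Prediction with KMM Weights

Let $X_1,\dots,X_n$ be calibration covariates with scores $S_1,\dots,S_n$, and let $Z_1,\dots,Z_m$ be test covariates. Fix a kernel $k$ with feature map $\varphi$, a cap $B\ge1$ and a tolerance $\epsilon\in[0,1)$. KMM solves
$$
\min_w\Big\|\frac1n\sum_iw_i\varphi(X_i)-\frac1m\sum_j\varphi(Z_j)\Big\|^2
\quad\text{subject to}\quad 0\le w_i\le B,\quad\Big|\frac1n\sum_iw_i-1\Big|\le\epsilon .
$$
Put $\tilde w_i=w_i/\sum_lw_l$ and $\mathrm{ESS}=1/\sum_i\tilde w_i^2$. The constraints give $\mathrm{ESS}\ge(1-\epsilon)n/B$. KMM-CP uses the threshold
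$$
\hat q=\inf\{t:\hat F(t)\ge1-\alpha\},\qquad \hat F(t)=\sum_i\tilde w_i\mathbf 1\{S_i\le t\}.
$$

**Selective KMM-CP.** Algorithm 1 of Laghuvarapu et al. [2026] multiplies each $\varphi(Z_j)$ by a variable $u_j\in[0,1]$. It minimizes jointly over $(w,u)$, subject to the cap, $\frac1m\sum_ju_j\ge\tau$ and $|\frac1n\sum_iw_i-\frac1m\sum_ju_j|\le\epsilon$. It then retains a set $\mathcal S$ of test points and reruns KMM on them.

The retained set consists either of the $\lceil\tau m\rceil$ largest $u_j$, with ties broken by index, or of those $u_j$ that reach a fixed threshold $\tau'<\tau$. Thus $|\mathcal S|\ge\rho m$, with $\rho=\tau$ or $\rho=(\tau-\tau')/(1-\tau')$ respectively. In every program we take the minimizer of least Euclidean norm.

### 2.2 One-Bit Covariate Shift

A covariate $x\in\mathcal X=\{-1,1\}^d\times[0,1]$ consists of bits $x[1],\dots,x[d]$ and one continuous descriptor that affects neither the label nor the shift. The source $P_0$ is uniform on $\mathcal X$. The target $P_{v,\theta}$ has density $1+\theta x[v]$ with respect to $P_0$. The size $a=|\theta|\in(0,1]$ is known, while $v\in[d]$ and the sign of $\theta$ are unknown. The two samples are independent and i.i.d.

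The label is $Y=\mathbf 1\{x[v]=1\}$. The score is $S=Y+U$, where $U\sim\mathrm{Unif}[0,1]$ is an independent tie-breaker. Under $P_{v,\theta}$, the score CDF $F_\theta$ has density $(1-\theta)/2$ on $[0,1]$ and $(1+\theta)/2$ on $[1,2]$. At the source quantile $q_0=2-2\alpha$,
$$
F_\theta(q_0)=1-(1+\theta)\alpha. \tag{1}
$$
This is the large-sample coverage of unweighted conformal prediction.

The coverage of KMM-CP is $\mathrm{cov}=F_\theta(\hat q)$. For the selective method we average over the retained points, so that $\mathrm{cov}=F_{\theta_{\mathcal S}}(\hat q)$ with $\theta_{\mathcal S}=|\mathcal S|^{-1}\sum_{j\in\mathcal S}Z_j[v]$. Without selection we set $\theta_{\mathcal S}=\theta$ and $\rho=1$. Our loss is
$$
\mathrm{Err}(a)=\max_{v\in[d],\ \theta=\pm a}\mathbb E\,|\mathrm{cov}-(1-\alpha)|.
$$

**Kernels.** An *admissible* kernel may depend on $n,m,d,a$ and the calibration covariates. It may not depend on $v$, the sign of $\theta$, the labels or the test covariates. A kernel is *$b$-bit*, for $b\ge1$, if a positive multiple of it takes integer values in $[-2^b,2^b]$. We write $b=\infty$ when there is no restriction.

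### 2.3 Baselines

For independent scores and fixed nonnegative weights,
$$
\mathbb E\sup_t\Big|\sum_i\tilde w_i\big(\mathbf 1\{S_i\le t\}-\mathbb P(S_i\le t)\big)\Big|\le4\|\tilde w\|_2. \tag{2}
$$
This follows from symmetrization and Doob's inequality [Laghuvarapu et al., 2026, Appendix A.2]. Also, every continuous CDF $F$ satisfies $|F(\hat q)-(1-\alpha)|\le\|\hat F-F\|_\infty$, because $\hat F(\hat q-)\le1-\alpha\le\hat F(\hat q)$.

Call $\mu=\sum_i\tilde w_iX_i[v]$ the *correction*. Given the covariates, $\hat F$ has mean $F_\mu$. Hence, for any constant $\theta'\in[-1,1]$,
$$
\mathbb E|F_{\theta'}(\hat q)-(1-\alpha)|\le\tfrac12\mathbb E|\mu-\theta'|+4\,\mathbb E\,\mathrm{ESS}^{-1/2}. \tag{3}
$$

**Proposition 1 (Two baselines).** *Let $m=n$.*

*(a) Let $\hat v$ be the bit whose test mean $\hat\theta$ is largest in absolute value. The weights $1+\hat\theta X_i[\hat v]$, replaced by uniform weights if they all vanish, give $\mathrm{Err}(a)\le C\sqrt{\log(nd)/n}$.*

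*(b) If $B\ge2$ and $\epsilon>0$, KMM-CP with $k(x,x')=1+\sum_ux[u]x'[u]$ gives $\mathrm{Err}(a)\le C_{B,\epsilon}\sqrt{d/n}$.*

Both parts are routine. The first is the logarithmic dependence familiar from sparse balancing [Athey et al., 2018].

## 3 Lower Bounds for Kernel Mean Matching

### 3.1 Limits of the MMD–ESS Bound

Laghuvarapu et al. [2026, Theorem 3] assume that each function $x\mapsto\mathbb P(S\le t\mid X=x)$ is within $\varepsilon_\infty$, in supremum norm, of a function of RKHS norm at most $B_{\mathcal H}$. Their error bound is
$$
B_{\mathcal H}\,\mathrm{MMD}\Big(\sum_i\tilde w_i\delta_{X_i},\,P_{v,\theta}\Big)+2\varepsilon_\infty+O(\mathrm{ESS}^{-1/2}).
$$

**Proposition 2 (The bound needs linearly many samples).** *Take any kernel for which this assumption holds with the same $B_{\mathcal H},\varepsilon_\infty$ for all $v\in[d]$. For any $n$ calibration points,*
$$
\max_v\ \inf_\pi\ \big\{B_{\mathcal H}\,\mathrm{MMD}(\pi,P_{v,a})+2\varepsilon_\infty\big\}\ \ge\ \frac a2\Big(1-\frac nd\Big),
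$$
*where $\pi$ ranges over the probability measures on those points.*

This limits the bound. The next two results limit the method itself.

### 3.2 Coverage Error under KMM Reweighting

**Theorem 1 (Lower bound for every kernel and cap).** *Let $b<\infty$, and suppose that*
$$
a\le c\max\left\{\frac1{\sqrt m},\ \sqrt{\frac{d}{nm\log(nmb)}}\right\}.
$$
*For every admissible $b$-bit kernel and all $B$ and $\epsilon$, KMM-CP satisfies*
$$
\mathrm{Err}(a)\ge\tfrac14\,\alpha\min\{2\alpha,1-2\alpha\}\,a .
$$

For most $v$, the rounded weights have nearly the same law under $\theta=a$ and $\theta=-a$. KMM therefore cannot tell in which direction to move the threshold.

**Remark 1.** The proof uses only that the cross values $k(X_i,z)$ are $b$-bit and that the calibration Gram matrix is positive semidefinite. It therefore covers any real admissible kernel whose cross values are rounded before solving, with or without a ridge penalty.

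**Connection to Communication Complexity.** Finding the biased bit is the hide-and-seek problem of Shamir [2014]; see also Braverman et al. [2016]. Each test point passes about $nb$ bits to KMM, so Shamir's bound already rules out identifying $v$ when $d\gg a^2nmb$ and $a\le1/2$.

Theorem 1 concerns coverage, and it replaces $b$ by a logarithm. Message length alone cannot give this, since a single sum of $O(d\log m)$-bit numbers can encode every test mean. We use the fact that the solution map of KMM is affine on polyhedra with only $O(n)$ facets.

### 3.3 Weight Caps and Selective Kernel Mean Matching

**Theorem 2 (Correction costs effective sample size).** *Take an admissible $b$-bit kernel with $1\le b\le\infty$. Put $N=n+m$ and $L=N^2\min\{b,N\}$. The following hold for KMM-CP and for selective KMM-CP, with $\theta=\pm a$.*

*(a) For every cap,*
$$
\frac1d\sum_v\mathbb E\big[\mathrm{ESS}\cdot\mu^2\big]\le C\Big(1+\frac Ld\Big),
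\qquad
\frac1d\sum_v\mathbb E\big[(\theta_{\mathcal S}-\theta)^2\big]\le\frac{C}{\rho m}\Big(1+\frac Ld\Big).
$$

*(b) The distance from the uncorrected coverage (1) satisfies*
$$
\frac1d\sum_v\mathbb E\,\big|\mathrm{cov}-\big(1-(1+\theta)\alpha\big)\big|
\le C\sqrt{\Big(\frac{B}{(1-\epsilon)n}+\frac1{\rho m}\Big)\Big(1+\frac Ld\Big)} .
$$

*(c) For every cap, $\mathrm{Err}(a)\ge ca$ if $d\ge CL$ and $\rho m\ge C/a^2$.*

By part (a), a constant correction limits the ESS to order $1+L/d$. A fixed cap forces the ESS to be of order $n$, so it prevents the correction once $L/d=o(n)$. Selection does not compensate, because the retained points are as shifted as the full test sample.

For example, take $m=n\to\infty$, $B=30$, $\alpha=0.1$ and $\theta=1$, with $\epsilon$ and $\rho$ fixed. The density ratio is at most 2. If $n\min\{b,n\}=o(d)$, then for most $v$ the coverage of both methods tends to 80%, against a nominal 90%.

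## 4 A Kernel That Attains the Lower Bound

Theorem 2 indicates how a better kernel must behave: it has to concentrate the weights on about $n^2/d$ points.

**Theorem 3 (Matching construction).** *Let $m=n$. There is an $O(\log n)$-bit kernel, depending only on $(n,d,a)$, such that for all $B\ge2n$ and $\epsilon\in[0,1)$, KMM-CP satisfies*
$$
\mathrm{Err}(a)\le C\left(\sqrt{\frac{\log n}n}+\frac{\sqrt d\,\log n}{n}\right).
$$

The kernel uses the continuous descriptor to give each point one of three roles. *Sensors* measure sums of bits over small buckets. *Gates* receive positive weight only if their bucket contains the shifted bit. *Outputs* read the gates and carry almost all of the final weight.

The roles have widely separated scales. As a result, the optimality conditions of KMM become a two-layer ReLU network, whose nonlinearity is the constraint $w_i\ge0$. Combining Theorems 1 and 3 gives the rate.

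**Corollary 1 (Optimal rate of KMM-CP).** *Let $m=n$ and $C\log n\le b<\infty$. With the infimum taken over admissible $b$-bit kernels and all caps,*
$$
c\min\left\{1,\ \frac1{\sqrt n}+\frac{\sqrt d}{n\sqrt{\log(nb)}}\right\}
\le\sup_{0<a\le1}\ \inf_{k,B}\ \mathrm{Err}(a)
\le C\left(\sqrt{\frac{\log n}n}+\frac{\sqrt d\,\log n}n\right).
$$

**Connection to Sketching and U-Statistics.** Bucket sums are a standard way to locate a heavy coordinate [Charikar et al., 2002]. Encoding a layered network in an energy function with weak feedback goes back at least to Xie and Seung [2003]. The rate $\sqrt d/n$ is familiar from second-order U-statistics [Robins et al., 2008], which here would use signed weights. Theorem 3 attains it, up to logarithms, with the nonnegative weights of the unmodified KMM program.

## 5 Results and Discussion

Table 1 summarizes the sample sizes for $m=n\to\infty$, with $a$, $\epsilon>0$ and $\rho$ fixed.

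*Table 1: Regimes in which the error stays bounded away from zero for every admissible $b$-bit kernel, and regimes in which it can be made to vanish.*

| Procedure | Fails when | Succeeds when |
|---|---|---|
| Fixed cap $B\ge2$, with or without selection | $n\ll\max\{d/b,\sqrt d\}$ | $n\gg d$ (linear kernel, no selection) |
| Any cap, no selection, $b<\infty$ | $n\ll\sqrt{d/\log(db)}$ | $n\gg\sqrt d\log d$ (Theorem 3) |
| Any cap, with or without selection | $n\ll\max\{\sqrt{d/b},d^{1/3}\}$ | as above, without selection |
| Search over bits | – | $n\gg\log d$ |

At polylogarithmic precision and a fixed cap, the linear kernel is optimal in sample size up to logarithms, and selection gives no polynomial improvement. Removing the cap allows a quadratic improvement and no more. An exponential gap to the direct search remains.

## 6 Conclusion

For one-bit shifts of known size, we determined up to logarithms the best coverage error of KMM-CP over admissible finite-precision kernels. It corresponds to about $\sqrt d$ samples, while the MMD–ESS bound with uniform constants needs order $d$.

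There are several limitations. The lower bounds do not cover kernels learned from labels or tuned on test covariates, and the experiments of Laghuvarapu et al. [2026] do both. Some such restriction is necessary, since either source of information can reveal $v$. The kernel of Theorem 3 is artificial and ill-conditioned, and its purpose is to establish tightness. Finally, when both the precision and the cap are unrestricted, we prove only $n\gtrsim d^{1/3}$.

# Appendix

## A Proofs of the Baselines and Lower Bounds

### A.1 Proof of Proposition 1

(a) Let $\eta=C\sqrt{\log(nd)/n}$, which we may assume is at most $1/2$. By Hoeffding's inequality, with probability at least $1-1/n$ the sample means of $Z_j[u]$, $X_i[u]$ and $X_i[u]X_i[v]$ are within $\eta$ of their expectations for all $u$. If $\hat v=v$, then $|\hat\theta-\theta|\le\eta$. Otherwise $|\hat\theta|\le\eta$ and $|\theta|\le2\eta$. In both cases $\mu=\theta+O(\eta)$ and $\mathrm{ESS}\ge n/4$. Apply (3).

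(b) The true ratios $1+\theta X_i[v]$ are feasible with probability at least $1-1/(\epsilon^2n)$, and their expected objective is at most $3(d+1)/n$. Let $J$ be the optimal objective. The constant feature and feature $v$ give $|\mu-\frac1n\sum_jZ_j[v]|\le2\sqrt J$. Apply (3) with $\mathrm{ESS}\ge(1-\epsilon)n/B$. ∎

### A.2 Proof of Proposition 2

In label model $u$, the conditional score CDF at $t=1$ is $(1-x[u])/2$. Write its approximation as $\tilde g_u=(1-x[u])/2+e_u$, with $\|e_u\|_\infty\le\varepsilon_\infty$. Choose any probability measures $\pi_1,\dots,\pi_d$ on the calibration points, and set
$$
M_{uv}=\int\tilde g_u\,d(\pi_v-P_{v,a}),\qquad D_{uv}=\int\tilde g_u\,d(\pi_v-P_0),\qquad E_{uv}=\int e_u\,x[v]\,dP_0 .
$$
Then $M=D+\frac a2I-aE$. We compare nuclear norms.

The matrix $D$ has rank at most $n$, so $\|D+\frac a2I\|_*\ge\frac a2(d-n)$. Bessel's inequality gives $\|E\|_F^2\le d\varepsilon_\infty^2$, so $\|E\|_*\le d\varepsilon_\infty$. Finally, $M_{uv}$ is the RKHS inner product of $\tilde g_u$ with a vector of norm $\mathrm{MMD}(\pi_v,P_{v,a})$. Hence $\|M\|_*\le dB_{\mathcal H}\max_v\mathrm{MMD}(\pi_v,P_{v,a})$. The triangle inequality completes the proof. ∎

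### A.3 From Indistinguishable Weights to Coverage Error

Put $\kappa=\min\{2\alpha,1-2\alpha\}$, $\delta=\alpha/(4n)$ and $\Gamma=\lceil2n/\delta\rceil$. Rounding each coordinate of a weight vector down to a multiple of $1/\Gamma$ changes it by at most $\delta/2$ in $\ell_1$.

**Lemma 1.** *Let $\bar w\in[0,1]^n$ be a function of the covariates with $\|\bar w-\tilde w\|_1\le\delta$. Let $\Delta_v$ be the total variation distance between the laws of $(\bar w,(X_i[v])_i)$ under $\theta=a$ and $\theta=-a$. Then*
$$
\mathbb P_{a}(\hat q\le q_0)+\mathbb P_{-a}(\hat q>q_0)\ge\kappa-\Delta_v .
$$

*Proof.* Let $\bar F=\sum_i\bar w_i\mathbf 1\{S_i\le q_0\}$ and $I=[1-\alpha-\delta,\,1-\alpha+\delta)$. If $\bar F$ lies above $I$, then $\hat q\le q_0$. If it lies below $I$, then $\hat q>q_0$. The two laws of $\bar F$ differ by at most $\Delta_v$, so it suffices to show that $\mathbb P_a(\bar F\notin I)\ge\kappa$.

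Condition on the covariates. Points with $X_i[v]=-1$ always contribute to $\bar F$. If $\bar F\in I$ is possible, the other points therefore have total $\bar w$-weight greater than $\alpha-2\delta\ge2\delta n$. One of them has weight greater than $2\delta$, and its indicator is Bernoulli$(1-2\alpha)$. Given the remaining indicators, at most one of its two values puts $\bar F$ in $I$. ∎

By (1), on each of the two events in Lemma 1 the coverage error is at least $\alpha(a-|\theta_{\mathcal S}-\theta|)$. Consequently
$$
\mathrm{Err}(a)\ge\frac\alpha{2d}\sum_v\Big(a(\kappa-\Delta_v)-\sum_{\theta=\pm a}\mathbb E|\theta_{\mathcal S}-\theta|\Big). \tag{4}
$$

### A.4 Proof of Theorem 1

An *exact-sum set* is a set of the form $\{z\in\mathcal X^m:\sum_jf(z_j)=t\}$, where $f:\mathcal X\to\mathbb Z^r$ is measurable and $r$ is arbitrary. Finite intersections of exact-sum sets are exact-sum sets. Write $P_v^\pm=P_{v,\pm a}^{\otimes m}$.

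**Lemma 2.** *Let $\mathcal E$ be a partition of $\mathcal X^m$ into at most $M$ exact-sum sets. For every integer $H\ge m$,*
$$
\frac1d\sum_v\sum_{E\in\mathcal E}\sqrt{P_v^+(E)P_v^-(E)}\ \ge\ 1-\frac{4a^2m\log H}{d}-4M\sqrt{m/H}.
$$

*Proof.* Let $\eta=4a^2m\log H/d$, and assume $\eta\le1$. Fix $E=\{\sum_jf(z_j)=t\}$.

1. **Hash $E$ into product sets.** Draw $\psi$ uniformly from $[0,1]^r$, and cut $\mathbb R/\mathbb Z$ into $H$ equal arcs. Their preimages under $z\mapsto\langle\psi,f(z)\rangle$ divide $\mathcal X$ into $H$ *classes*. A *box* is a product of $m$ classes. Let $E^\psi\supseteq E$ be the union of the boxes that meet $E$.

   If $z\in E^\psi$, then $\langle\psi,\sum_jf(z_j)-t\rangle$ is within $m/H$ of an integer. For a fixed $z\notin E$ this has probability at most $2m/H$. By Cauchy–Schwarz,
$$
\mathbb E_\psi\sqrt{P_v^+(E^\psi)P_v^-(E^\psi)}\le\sqrt{P_v^+(E)P_v^-(E)}+3\sqrt{m/H}. \tag{5}
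$$

2. **Most classes bias few bits.** Call a class *light* if its $P_0$-measure is below $H^{-2}$. Boxes with a light factor have total $P_0^{\otimes m}$-measure at most $m/H$. For any other class $A$, put $\beta_v(A)=\mathbb E_{P_0}[x[v]\mid A]$. Pinsker's inequality and superadditivity of relative entropy give
$$
\sum_v\beta_v(A)^2\le2\log\frac1{P_0(A)}\le4\log H .
$$
This is Chang's inequality, with the proof of Impagliazzo et al. [2014].

3. **Compute the affinity on a box.** We have $P_{v,\pm a}(A)=P_0(A)(1\pm a\beta_v(A))$. For a box $R=\prod_jA_j$ with no light factor,
$$
\sqrt{P_v^+(R)P_v^-(R)}=P_0^{\otimes m}(R)\prod_j\sqrt{1-a^2\beta_v(A_j)^2}\ \ge\ P_0^{\otimes m}(R)\Big(1-a^2\sum_j\beta_v(A_j)^2\Big).
$$
The average over $v$ is at least $(1-\eta)P_0^{\otimes m}(R)$. Summing over such boxes in $E^\psi$ and using Cauchy–Schwarz,
$$
\frac1d\sum_v\sqrt{P_v^+(E^\psi)P_v^-(E^\psi)}\ge(1-\eta)P_0^{\otimes m}(E)-m/H .
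$$

Combine this with (5) and sum over $E$. ∎

The next lemma adapts the leading-digit method for threshold functions [Nisan, 1993].

**Lemma 3.** *Let $f:\mathcal X\to\mathbb Z$ satisfy $|f|\le2^{b'}$ for an integer $b'\ge1$. Then $\{\sum_jf(z_j)\ge0\}$ is a disjoint union of at most $8m^2b'$ exact-sum sets.*

*Proof.* Put $t_l=\sum_j\lfloor f(z_j)/2^l\rfloor$. Then $(t_l-m)/2\le t_{l+1}\le t_l/2$ and $t_{b'}\le m$. Use the sets $\{t_0=t\}$ for $0\le t<2m$, together with
$$
\{t_{l-1}=t,\ t_l=t'\},\qquad 1\le l\le b',\quad 2m\le t<5m,\quad 0\le t'<2m .
$$
Each is contained in $\{t_0\ge0\}$. A point with $t_0\ge0$ belongs to exactly one of them, determined by the first $l$ with $t_l<2m$. ∎

We now prove the theorem. Condition on the calibration covariates, whose law does not depend on $(v,\theta)$, and scale the kernel to be integer-valued. KMM depends on the test sample only through
$$
V=\sum_j\mathbf k(Z_j),\qquad \mathbf k(z)=(k(X_i,z))_{i\le n}.
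$$
This vector lies in the finite grid $\mathbb Z^n\cap[-W,W]^n$, where $W=m2^b$.

1. **Remove degeneracy.** Add $t\|w\|^2$ to the objective. Then enlarge $B$ and $\epsilon$ slightly, so that $0<\epsilon<1$ and $n(1\pm\epsilon)/B$ are not integers. If we let the enlargement and then $t$ tend to zero, the solution converges to the original least-norm solution. Since the grid is finite, we can fix a perturbation whose normalized solution is within $\delta/2$ of $\tilde w$ in $\ell_1$ for every $V$.

   Round that normalized solution down to multiples of $1/\Gamma$, and call the result $\bar w$. It satisfies the hypothesis of Lemma 1. The perturbed program is strictly convex, and at every feasible point its active constraints are linearly independent.

2. **Describe the cells.** Classify $V$ by the set of active constraints and by $\bar w$. There are at most $2^{2n+2}(\Gamma+1)^n$ cells. For a given active set, the KKT equations express the solution and the multipliers as affine functions of $V$.

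   A cell is therefore described by at most $4n+2$ weak or strict affine inequalities. Each of the $2n+2$ constraints contributes one, either a nonnegative multiplier or a positive slack. Each coordinate of $\bar w$ contributes two.

3. **Pass to integer inequalities.** On the grid, each such inequality is equivalent to $\langle\lambda,V\rangle+\lambda_0\ge0$, with integer coefficients of size at most $((n+1)W)^{n+1}$. To see this, require the left side to be at least $0$ at the grid points that satisfy the inequality, and at most $-1$ at the others. This is a feasible linear system in $(\lambda,\lambda_0)$. It has a solution determined by a nonsingular square subsystem, with the remaining unknowns zero. Apply Cramer's rule and clear the denominator.

   The inequality now reads $\sum_jf(Z_j)\ge0$ for $f=m\langle\lambda,\mathbf k\rangle+\lambda_0$. Lemma 3 applies with $b'=O(n(b+\log(nm)))$. Intersecting the resulting partitions within each cell, we partition $\mathcal X^m$ into $M$ exact-sum sets. The vector $\bar w$ is constant on each of them, and $\log M\le Cn\log(nmb)$.

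4. **Compare the two signs.** Suppose that $a^2\le c^2d/(nm\log(nmb))$. Apply Lemma 2 with $H=\lceil m(64M/\kappa^2)^2\rceil$. For small $c$, the Hellinger affinity between the two laws of $\bar w$, averaged over $v$, is at least $1-\kappa^2/8$. If instead $a\le c/\sqrt m$, the same bound holds because the full test samples have affinity $(1-a^2)^{m/2}$.

   Total variation is at most $\sqrt{2(1-\text{affinity})}$. Averaging over $v$ and the calibration covariates gives $\frac1d\sum_v\Delta_v\le\kappa/2$. Inequality (4) yields $\mathrm{Err}(a)\ge\alpha\kappa a/4$. ∎

### A.5 Proof of Theorem 2

Let $\bar w$ be $\tilde w$ rounded down to multiples of $1/\Gamma$.

1. **Embed all targets in one pool.** For $x\in\mathcal X$, let $-x$ flip every bit and keep the continuous descriptor. Draw $\zeta_1,\dots,\zeta_m$ from $P_0$. Given these, draw independent signs with $\mathbb P(\sigma_j=s\mid\zeta_j)=(1+\theta s\zeta_j[v])/2$, and put $Z_j=\sigma_j\zeta_j$.

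   The pair $(\sigma_j,Z_j)$ has density $\frac12(1+\theta z[v])$. Thus $Z_j\sim P_{v,\theta}$, and $\sigma_j$ is uniform and independent of $Z_j$. Let $K$ be the Gram matrix of the pool $\{X_i\}\cup\{\pm\zeta_j\}$. The joint law of the pool and $K$ does not depend on $(v,\theta)$.

2. **Compress the Gram matrix.** We claim that there is a function $T$ of $K$, taking at most $e^{CL}$ values, such that $(T,\sigma)$ determines $(\mathcal S,\bar w)$. If $b\le N$, take the integer matrix itself. Otherwise we count sign patterns, following Goldberg and Jerrum [1995]; Sakaue and Oki [2024] use such a count for linear programs.

   As $\sigma$ and $\mathcal S$ vary, at most $2\cdot4^m$ programs arise. Each minimizes $y^\top\Sigma y$ over a fixed polytope, where $y=(w,u)$ and $\Sigma\succeq0$ is linear in $K$. In the KMM programs the $u_j$ are pinned to 1. There are at most $N$ variables and $2N+3$ inequalities. The retained set and $\bar w$ are determined by the signs of $O(N^3)$ fixed affine *test functions* of the solutions. These are $u_j-\tau'$, $u_j-u_{j'}$ and $\Gamma w_i-l\sum_{i'}w_{i'}$ for $0\le l\le\Gamma$.

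   Replace $\Sigma$ by $\Sigma+tI$ with $t>0$. For each linearly independent set of constraints, solve the KKT equations with those constraints active. By Cramer's rule, the multipliers, slacks and test functions are ratios of polynomials in $(K,t)$ of degree at most $N$. Expand all numerators and denominators in powers of $t$, and let $T$ list the signs of all the coefficients.

   These signs show which constraint sets satisfy the KKT inequalities for all small $t$, and at least one does. For such a set, the solution converges to the least-norm minimizer as $t\downarrow0$. The signs also give the orders of vanishing and the leading signs of each numerator and denominator. They therefore give the sign of every test function at the limit.

   Warren's bound, in the form given by Goldberg and Jerrum [1995], states that $s\ge p$ polynomials of degree at most $N$ in $p$ variables have at most $(8eNs/p)^p$ sign vectors in $\{-,0,+\}^s$. Here $p\le4N^2$ and $s=e^{O(N)}$. So $T$ takes at most $e^{CN^3}$ values, which proves the claim.

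3. **Bound the information about one bit.** The columns $D_v=((X_i[v])_i,(\zeta_j[v])_j)$ are independent across $v$. Hence the mutual informations $I_v=I(T;D_v)$ satisfy $\sum_vI_v\le CL$. In model $v$, the signs $\sigma$ are conditionally independent of $T$ given $D_v$. So $I_v$ is also the relative entropy of the law of $(T,(D_v,\sigma))$ from the product of its two marginals.

4. **Prove (a).** Under that product law, and given $(T,\sigma)$, both
$$
\xi_1=\frac{\sum_i\bar w_iX_i[v]}{\|\bar w\|_2}
\qquad\text{and}\qquad
\xi_2=\frac{\sum_{j\in\mathcal S}(Z_j[v]-\theta)}{\sqrt{|\mathcal S|}}
$$
are centered and 1-sub-Gaussian. Each therefore satisfies $\mathbb Ee^{\xi^2/4}\le\sqrt2$. As in Russo and Zou [2016], the Donsker–Varadhan inequality gives $\mathbb E\xi^2\le4I_v+2\log2$ under the true law.

   Since $\|\bar w\|_2\le\|\tilde w\|_2$ and $\delta\le\|\tilde w\|_2$, we have $\mathrm{ESS}\cdot\mu^2\le2\xi_1^2+2$. Also $(\theta_{\mathcal S}-\theta)^2\le\xi_2^2/(\rho m)$. Averaging over $v$ proves (a).

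5. **Prove (b).** The density of $F_\theta$ is at most twice that of $F_0$, so
$$
|\mathrm{cov}-F_\theta(q_0)|\le2\,|F_0(\hat q)-(1-\alpha)|+\tfrac12|\theta_{\mathcal S}-\theta| .
$$
Apply (3) with $\theta'=0$, part (a), and $\mathrm{ESS}\ge(1-\epsilon)n/B$.

6. **Prove (c).** Under the product law, the distribution of $(T,\sigma,(X_i[v])_i)$ does not depend on $\theta$. Pinsker's inequality, applied once for each sign, gives $\Delta_v\le\sqrt{2I_v}$. Thus $\frac1d\sum_v\Delta_v\le\kappa/2$ when $d\ge CL$ for a large enough $C$. Substitute this and part (a) into (4). ∎

## B Proof of Theorem 3

We may assume that $n$ exceeds an absolute constant. Put
$$
R=\Big\lfloor\frac n{500\log n}\Big\rfloor,\qquad Q=\Big\lceil\frac dR\Big\rceil,\qquad A=30\sqrt{\frac{\log n}n}.
$$
It suffices to prove that $\mathrm{Err}(a)\le C\sqrt{Q\log n/n}$. All sample points are distinct almost surely.

If $a<50\sqrt{Q\log n/n}$, use the kernel $\mathbf 1\{x=x'\}$. Its weights are uniform, and (3) gives the bound. From now on assume $Q\le a^2n/(2500\log n)$. In particular $Q\le R$ and $A\le a$.

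1. **Buckets and roles.** Arrange the bits in an array with $R$ rows and $Q$ columns, padded with zeros. Cut each column into $\lceil R/Q\rceil$ segments of length at most $Q$. A *bucket* is a row or a segment. A *gate type* is a pair $g=(\text{bucket},s)$ with $s=\pm1$. There are $G\le6R$ gate types.

   Use the continuous descriptor to make a point a sensor, a gate or an output, each with probability $1/3$. A gate receives a uniform type. An output $x$ receives a uniform column $\mathrm{col}(x)$ and an independent sign $e(x)$ of mean $a$. These assignments are independent of the bits.

   For a sensor $x$ and $g=(D,s)$, let $f_g(x)=s\sum_{u\in D}x[u]-a/2$. For an output $x$, let
$$
J_g(x)=\begin{cases}
s\,e(x)\,x[r,\mathrm{col}(x)] & \text{if } g=(\text{row } r,\ s),\\
-11 & \text{if the bucket of } g \text{ is a segment outside column } \mathrm{col}(x),\\
0 & \text{otherwise.}
\end{cases}
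$$

2. **The kernel.** Put $\gamma_1=25GA/(na)$, $\gamma_2=60Q/(nA)$ and $\Lambda=n^{12}$. Define four maps into $\mathbb R^G$, which vanish except as follows.
   - For a sensor, $p_1(x)=-3\gamma_1(f_g(x))_g$.
   - For a gate of type $g$, both $r_1(x)$ and $p_2(x)$ are the $g$-th unit vector.
   - For an output, $r_2(x)=\gamma_2(J_g(x))_g$.

   Let $l(x)=0,1,2$ for sensors, gates and outputs respectively, and let $(\mathbf e_x)_{x\in\mathcal X}$ be an orthonormal family. The feature map is
$$
\varphi(x)=\Big(\Lambda^{5-2l(x)}\mathbf e_x,\ \ \Lambda^4p_1(x)-\Lambda^2r_1(x),\ \ \Lambda^2p_2(x)-r_2(x)\Big),
$$
where the entries of $p_1$ and $r_2$ are first rounded to multiples of $1/\Lambda$. All four vectors have norm at most $n^3$, before and after rounding. Thus $\Lambda^2k$ takes integer values of size $n^{O(1)}$.

3. **Optimality conditions.** Write $\omega_i=w_i/n$ and $\nu=\sum_i\omega_i\delta_{X_i}-\frac1n\sum_j\delta_{Z_j}$. Since $\sum_i\omega_i<2$, the cap is inactive and $\nu$ has total variation norm at most 3. Let $l_i=l(X_i)$. Dividing the KKT condition for $\omega_i$ by $2\Lambda^{10-4l_i}$ gives
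$$
\omega_i=\big(h_i+\lambda\Lambda^{4l_i-8}+\mathrm{err}_i\big)_+,\qquad
h_i=\begin{cases}0&\text{for a sensor,}\\ \langle r_1(X_i),\int p_1\,d\nu\rangle&\text{for a gate,}\\ \langle r_2(X_i),\int p_2\,d\nu\rangle&\text{for an output.}\end{cases} \tag{6}
$$
Here $h_i$ uses the unrounded vectors. Rounding contributes at most $3/\Lambda$ to $\mathrm{err}_i$, and the remaining inner products contribute at most $6n^6/\Lambda^2$. So $|\mathrm{err}_i|\le n^{-11}$. The number $\lambda$ is the rescaled multiplier of the mass constraint. It can be negative only if $\sum_i\omega_i=1+\epsilon$.

4. **A high-probability event.** Let $s^*$ be the sign of $\theta$. Exactly two gate types $(D,s^*)$ have $v\in D$, one for a row and one for a segment. Call them *correct*. Call an output $x$ *good* if $\mathrm{col}(x)$ is the column of $v$ and $e(x)x[v]=s^*$.

   Let $M_g=\frac3n\sum_{j:\,Z_j\text{ is a sensor}}f_g(Z_j)$. Its mean is $a/2$ for correct types and at most $-a/2$ for the others. For a calibration output $X_i$, let $O_i=-\frac1n\sum_jJ_{g(Z_j)}(X_i)$, where the sum is over test gates and $g(Z_j)$ is the type of $Z_j$. Given $X_i$, the mean of $O_i$ is a constant $o\ge0$ that does not depend on $X_i$. Indeed, the row terms cancel between the two signs, and all columns have equally many segments.

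   With probability $1-O(1/n)$, all of the following hold.
   - Each $M_g$ is within $a/4$ of its mean. Its centered summands are sub-Gaussian with variance proxy $Q+1\le2Q$, so each failure probability is at most $2\exp(-a^2n/(576Q))\le2n^{-4}$.
   - Each $O_i$ is within $A/2$ of $o$. By Hoeffding's inequality, each failure probability is at most $2\exp(-nA^2/288)\le2n^{-3}$.
   - Each correct type has between $n/(6G)$ and $n/(2G)$ calibration points. This follows from Chernoff's bound, since the mean is $n/(3G)\ge27\log n$.
   - There are at least $n/(12Q)$ good calibration outputs. This follows from Chernoff's bound, since the mean is $n/(6Q)\ge400\log n$.

   We work on this event in Steps 5 and 6.

5. **Only the correct gates receive weight.** An output has $|h_i|\le3n^3$ and $\omega_i<2$, so (6) gives $\lambda\le4n^3$. Every sensor therefore has weight at most $2n^{-11}$, and a gate of type $g$ has $|h_i-\gamma_1M_g|\le2n^{-7}$.

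   For an incorrect type, $\gamma_1M_g\le-\gamma_1a/4\le-n^{-2}$, so its weights vanish. The total weight of a correct type is at most
$$
\frac n{2G}\Big(\frac{3\gamma_1a}4+3n^{-7}\Big)\le10A .
$$
Sensors and gates together thus weigh at most $21A<1$.

   If $\lambda<-4n^3$, all outputs would have weight zero, although a negative $\lambda$ requires total weight $1+\epsilon$. Hence $|\lambda|\le4n^3$. Each correct type then has total weight at least
$$
\frac n{6G}\Big(\frac{\gamma_1a}4-3n^{-7}\Big)\ge A .
$$

6. **Only the good outputs receive weight.** Let $g_1,g_2$ be the correct row and segment types, with total weights $W_1,W_2\in[A,10A]$. For an output,
$$
h_i=\gamma_2\big(W_1J_{g_1}(X_i)+W_2J_{g_2}(X_i)+O_i\big).
$$
For a good output, the first two terms in parentheses sum to $W_1$. For any other output in the column of $v$, they sum to $-W_1$. In the remaining columns, they sum to at most $W_1-11W_2\le-A$. Therefore $h_i-\gamma_2o$ lies in $[30Q/n,\,630Q/n]$ for good outputs and is at most $-30Q/n$ for the others.

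   If $\lambda+\gamma_2o\ge0$, the good outputs would weigh at least $\frac n{12Q}\cdot\frac{29Q}n>2$, which is infeasible. So $\lambda+\gamma_2o<0$. By (6), all outputs that are not good have weight zero, and each good output has weight at most $631Q/n$. Moreover $\lambda<0$, so $\sum_i\omega_i\ge1$ and normalization does not increase any weight.

7. **Good outputs have the target score law.** Let $\mathcal G$ be generated by the test sample, the roles, types and columns of the calibration points, the bits of the calibration sensors, and the products $e(X_i)X_i[u]$ for all calibration outputs and all $u$. The Gram matrix, the weights, the set of good outputs and the event of Step 4 are all $\mathcal G$-measurable.

   Source bits are uniform, so given $\mathcal G$ the signs $e(X_i)$ are still independent with mean $a$. A good output has $X_i[v]=s^*e(X_i)$, which has mean $\theta$. Given $\mathcal G$, the scores of the good outputs are therefore i.i.d. with CDF $F_\theta$.

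   Apply (2) to these points, and bound the contribution of the other points by their total weight. On the event of Step 4,
$$
\mathbb E\big[\|\hat F-F_\theta\|_\infty\,\big|\,\mathcal G\big]\le21A+4\sqrt{631Q/n}.
$$
The complementary event contributes $O(1/n)$. Since $|\mathrm{cov}-(1-\alpha)|\le\|\hat F-F_\theta\|_\infty$, the theorem follows. ∎
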